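\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\SP}{\textsc{Streaming Pricing}\xspace}
\newcommand{\Fill}{\textsc{Fill}\xspace}
\newcommand{\Pair}{\textsc{Pair}\xspace}
\newcommand{\Spread}{\textsc{Spread}\xspace}

\title{Streaming Non-monotone Submodular Maximization:\\ What Knapsacks Add to an Independence System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summaries of data streams often have to satisfy both combinatorial rules and budgets. Mirzasoleiman, Jegelka and Krause modeled this as one-pass non-monotone submodular maximization under an independence system and $d$ knapsacks. Starting from a base algorithm of ratio $\beta$, their bound is about $\beta+2d$, which is about $4p+2d$ for a $p$-matchoid. We give two deterministic improvements, for base algorithms that work by posting prices. The first has ratio $(1+\eps)\beta+d+O(\sqrt{\kappa\beta})$, where $\kappa\le\beta$ is a second parameter of the base algorithm. For a $p$-matchoid this gives $(1+\eps)p+d+O(\sqrt p)$. A lower bound shows that the sum $\beta+d$ is optimal in this generality. The second improvement removes the dependence on $d$. If each element has positive cost in at most $s$ knapsacks, we obtain the ratio $(1+\eps)p+O_\eps(s\log 2s)$ for a $p$-matchoid. Both algorithms allow arbitrary costs, run in polynomial time, and use memory nearly linear in the size of a solution.
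\end{abstract}

\section{Introduction}
A common way to summarize a stream is to keep a subset that maximizes a submodular utility. Utilities that reward diversity are typically non-monotone. The summary may have to obey combinatorial rules, such as showing each person in only a few frames, as well as budgets on storage or on screen time. The rules form an independence system, and the budgets are knapsack constraints. We ask how much the knapsacks add to the approximation ratio when the data can be read only once. All ratios are written as numbers that are at least $1$.

Mirzasoleiman, Jegelka and Krause \cite{MJK} proposed a general framework for this problem. It starts from a streaming algorithm with ratio $\beta$ for monotone functions under the independence system ($\beta=1/\alpha$ in their notation). Their main theorem states, up to a factor $1+\eps$, the ratio
\begin{equation}\label{eq:old}
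(\sqrt\beta+1)^2+2d\,(1+1/\sqrt\beta).
\end{equation}
For a $p$-matchoid they take $\beta=4p$. The term $2d$ comes from a fixed threshold on value per unit cost. Haba et al.\ \cite{HKFK} later pointed out that the proof needs the base algorithm to satisfy $f(S\cup T)\le\beta f(S)$ for its output $S$ and every feasible $T$, and that the standard algorithms do not.

We therefore start from a different kind of base algorithm, which we call a \emph{selector}. It handles only linear weights and works by posting prices. It has a ratio $\beta$ and a surplus parameter $\kappa\le\beta$. For $p$-matchoids we construct one with $\beta=(\sqrt p+1)^2$ and $\kappa=1$, so our results for $p$-matchoids are unconditional. Our framework, \SP, gives the following.
\begin{itemize}
\item \emph{Each knapsack adds one.} The ratio is $d+(1+\eps)\beta+O(\sqrt{\kappa\beta})$ (Theorem~\ref{thm:main}). For $p$-matchoids the leading terms drop from $4p+2d$ to $p+d$, and the memory is smaller than in \cite{MJK}.
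\item \emph{Only the knapsacks that an element uses matter.} If each element has positive cost in at most $s$ knapsacks, the ratio does not depend on $d$ (Theorem~\ref{thm:sparse}). For $p$-matchoids it is $(1+\eps)p+O_\eps(s\log 2s)$. This covers, for example, a separate screen-time budget for each of many people, when a clip shows only a few of them.
\item \emph{The two costs do add up.} There are independence systems with $\kappa=2$ for which no algorithm with memory independent of the stream length beats $\beta+d-O(\sqrt\beta)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
Without knapsacks, exchange algorithms give the ratio $4p$ for monotone functions under $p$ matroids \cite{CK} or a $p$-matchoid \cite{CGQ}. Subsampling gives $4p+2-o(1)$ in expectation for non-monotone functions \cite{FKK}. The local-ratio method does better for matchings and $b$-matchings \cite{PS,LW,HS} and for two matroids \cite{GJS}. For $p$-systems, Haba et al.\ \cite{HKFK} obtain $O(p^2\log p)$. With memory polynomial in $p$, a ratio of $\Omega(p/\log p)$ is unavoidable for $p$ matroids \cite{FNSZ}. For a single matroid or a single knapsack, Hajiaghayi, Mittal and Monemizadeh \cite{HMM} recently found optimal or nearly optimal constants. We do not improve these two cases.

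For $d$ knapsacks alone, Yu, Xu and Cui \cite{YXC} obtain $2d+1+\eps$ for monotone functions, and Sun, Zhang and Zhang \cite{SZZ} obtain $4(d+1)+\eps$ deterministically for non-monotone ones. Cui et al.\ \cite{Cui} treat knapsacks alone and together with a $p$-system. To our knowledge, all earlier one-pass bounds for arbitrary costs grow at least as fast as $2d$.

Sparse knapsack constraints admit an $O(s)$ ratio offline \cite{BKNS}. Chan et al.\ \cite{CJTW} give a preemptive online algorithm with ratio $O(s/\gamma^2)$. It assumes a monotone function, has no independence system, and needs every cost to be at most a $1-\gamma$ fraction of the budget. Theorem~\ref{thm:sparse} needs none of these assumptions, but it stores more than one solution and loses a logarithmic factor. Online lower bounds of $\Omega(d)$ appear in \cite{CJTW,NR}.

We use several known ideas. Prices that grow with the load come from online packing \cite{AAP,FKMMP}. Growing disjoint solutions side by side, and giving each element to the solution that gains most, comes from simultaneous greedy algorithms \cite{Han,FHK}. The split of costs at $1/2$ is as in \cite{BKNS}, and the lazy guessing of a target value is from \cite{BMKK}. The knapsack part of our lower bound is essentially the construction of Naori and Raz \cite{NR}.

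\section{Problem Statement}
The elements of a finite set $V$ arrive in an arbitrary order. A submodular function $f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle. We write $S+e$ for $S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. For a function $w$ on elements, $w(S)=\sum_{e\in S}w(e)$. We also write $x_+=\max\{x,0\}$.

An \emph{independence system} $\cI\subseteq2^V$ is a nonempty family closed under taking subsets. It is a \emph{$p$-matchoid} if there are matroids $\mathcal M_\ell$ on sets $V_\ell\subseteq V$, with each element in at most $p$ of these sets, such that $S\in\cI$ exactly when every $S\cap V_\ell$ is independent in $\mathcal M_\ell$. In this case we assume an oracle for each matroid. It is a \emph{$p$-system} if, for every $X\subseteq V$, the sizes of the maximal independent subsets of $X$ differ by a factor of at most $p$.

There are $d$ knapsacks with costs $c_j:V\to[0,1]$, and we put $c(S)=\sum_jc_j(S)$. A set $S$ is \emph{feasible} if $S\in\cI$ and $c_j(S)\le1$ for all $j$. The knapsacks are \emph{$s$-sparse} if each element has at most $s$ positive costs. We discard elements that are infeasible on their own. As in \cite{MJK}, we are given an upper bound $k\ge2$ on the size of a feasible set, and memory is the number of stored elements. We let $O$ be an optimal feasible set and $\opt=f(O)$. An algorithm has ratio $R$ if its output has (expected) value at least $\opt/R$.

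\section{Streaming algorithm for constrained submodular maximization}
We first describe the base algorithm, and then two ways of combining it with knapsacks. All proofs are in the supplementary materials.

\subsection{Selectors for independence systems}
A \emph{selector} for $\cI$ is a deterministic rule that keeps a list $A$ of accepted elements with weights $w$. When offered a new element $e$, it quotes a price $\pi(e)\ge0$ that depends only on $e$ and the current weighted list. The caller may decline $e$, which changes nothing, or append $e$ to $A$ with any weight $w(e)>\pi(e)$. On request, the selector returns an independent set $S\subseteq A$. Below, $\pi(e)$ always means the price quoted when $e$ was offered.

For $1\le\kappa\le\beta$, we call it a \emph{$(\beta,\kappa)$-selector} if at all times, and for every independent set $T$ of offered elements,
\begin{align}
w(A)+\pi(T\setminus A)&\le\beta\,w(S),\label{eq:S1}\\
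w(A)-\pi(A)&\le\kappa\,w(S).\label{eq:S2}
\end{align}
Condition \eqref{eq:S1} is a version, for linear weights and threshold rules, of the hypothesis that Haba et al.\ \cite[Definition 5]{HKFK} use in place of the one in \cite{MJK}. The left side of \eqref{eq:S2} is the \emph{surplus}. For sparse knapsacks we also use a number $\lambda\ge\kappa$ such that always
\begin{equation}\label{eq:S3}
w(A)\le\lambda\,w(S).
\end{equation}
Condition \eqref{eq:S1} alone allows $\kappa=\lambda=\beta$, but much smaller values are often available.

\begin{proposition}\label{prop:sel}
Let $\delta>0$ and $\beta_\delta=(1+\delta)p+1+1/\delta$. Every $p$-matchoid has a polynomial-time selector with $(\beta,\kappa,\lambda)=(\beta_\delta,\,1,\,1+1/\delta)$. Every $p$-system has one with $(\beta,\kappa,\lambda)=(p\beta_\delta,\,p,\,p+p/\delta)$.
\end{proposition}

For matchoids we use the local-ratio prices of Garg, Jordan and Svensson \cite{GJS}. Their way of extracting $S$ works for two matroids, so we supply one that works for every $p$. For $p$-systems we keep a greedy set for each weight threshold, as in \cite{CS}.

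\subsection{\SP for independence systems and multiple knapsack constraints}
Our procedures take a target $\tau>0$ and try to find a feasible set of value at least $\tau$. They are run by a common driver. The driver keeps the best set $B$ among $\emptyset$, the singletons seen, and the sets reported by the procedures. When an element arrives, it first updates $B$ and the largest singleton value $m$. It then passes the element to the runs whose targets are the powers of $1+\eps$ in the open interval $(f(B),2km)$. Runs for new targets start empty, and runs with $\tau\le f(B)$ are deleted. At the end, the remaining runs report and the driver outputs $B$.

Call $e$ \emph{large in knapsack $j$} if $c_j(e)>1/2$, and \emph{small} if it is large in no knapsack. The first procedure, \Fill, handles small elements. It charges a low rate for the first half of a knapsack and a high rate for the rest. For $z\in(0,1]$, put
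\[
\varphi(x)=2zx+4(1-z)(x-\tfrac12)_+,\qquad \Phi(X)=\tau\sum_{j=1}^d\varphi(c_j(X)),
\]
and let $\Phi(e\mid X)=\Phi(X+e)-\Phi(X)$. The choice $z=1$ gives a fixed density threshold.

\begin{algorithm}[ht]
\caption{$\Fill(\tau)$, with parameters $r\ge2$ and $z$}
\begin{algorithmic}[1]
\STATE Start $r$ copies of the selector, with lists $A_1,\dots,A_r$.
\FOR{each small element $e$}
\STATE Offer $e$ to all copies, and let $\sigma_i(e)=f(e\mid A_i)-\pi_i(e)-\Phi(e\mid A_i)-\tau/k$.
\STATE If $\max_i\sigma_i(e)>0$, append $e$ to one maximizing copy $i$, with weight $f(e\mid A_i)$.
\STATE If some copy has surplus at least $\kappa\tau$, stop early and go to line 6.
\ENDFOR
\STATE For each $i$, request $S_i$ and report its longest prefix $P_i$, in arrival order, that fits the knapsacks.
\end{algorithmic}
\end{algorithm}

The optimum has at most $d$ elements that are not small, and each is worth at most the best singleton. This already uses up the term $d$. However, \Fill also loses an amount proportional to $z$ times the capacity that these elements leave free. The second procedure, \Pair, controls this capacity: if valuable large elements leave much room, then it finds two elements that fit together.

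Call $e$ \emph{eligible} if it is large in exactly one knapsack $j(e)$, its other costs sum to at most $1$, and $f(\{e\})\ge3\tau/4$. Its \emph{slack} is $u(e)=1-c_{j(e)}(e)<1/2$. \Pair gives the selector slacks as weights, rather than values.

\begin{algorithm}[ht]
\caption{$\Pair(\tau)$}
\begin{algorithmic}[1]
\STATE Start one copy of the selector, with list $A$.
\FOR{each eligible element $e$}
\STATE If $\{a,e\}$ is feasible and $f(\{a,e\})\ge\tau$ for some $a\in A$, report $\{a,e\}$ and stop early.
\STATE Offer $e$, and append it with weight $u(e)$ if both of the following hold:
\STATE \quad (a) $u(e)>\pi(e)+u(\{a\in A:j(a)=j(e)\})+1/k$;
\STATE \quad (b) $u(\{a\in A:f(\{a,e\})<\tau\})\le2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For each target, \SP runs both procedures, with
\[
r=1+\big\lceil\sqrt{\beta/\kappa}\,\big\rceil,\qquad z=\tfrac1{80}\sqrt{\kappa/\beta}.
\]

\begin{theorem}\label{thm:main}
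Let $\cI$ have a $(\beta,\kappa)$-selector and let $0<\eps\le1/6$. For every non-negative submodular function, under $\cI$ and $d$ knapsacks, \SP has ratio at most
\[
d+(1+\eps)\big(\beta+647\sqrt{\kappa\beta}\big).
\]
It is deterministic, makes one pass, and stores $O(\sqrt{\kappa\beta}\,k\log(k)/\eps)$ elements. Its time and number of selector calls per element are polynomial in $k,d,\beta$ and $1/\eps$.
\end{theorem}

Taking $\delta=1/\sqrt p$ in Proposition~\ref{prop:sel} gives the following.

\begin{corollary}\label{cor:main}
Under a $p$-matchoid and $d$ knapsacks, \SP has ratio $(1+\eps)p+d+O(\sqrt p)$ and stores $O(\sqrt p\,k\log(k)/\eps)$ elements. Under a $p$-system and $d$ knapsacks, it has ratio $(1+\eps)p^2+d+O(p^{3/2})$ and stores $O(p^{3/2}k\log(k)/\eps)$ elements.
\end{corollary}

The constant $647$ is not optimized, so the gain is asymptotic. For small parameters, one can add a run of \Fill with $z=1$ on all elements. This gives the ratio $(1+\eps)\big(\frac r{r-1}(\beta+1+2d)+r\kappa\big)$ by Lemma~\ref{lem:fill}. For $\kappa=1$, the expression in parentheses exceeds \eqref{eq:old} by at most $3$.

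\subsection{\SP for sparse knapsack constraints}
Sparsity is hard to exploit because one accepted element that fills a knapsack can block arbitrarily many optimal elements with tiny costs in it. The procedure \Spread keeps many solutions and prices their \emph{joint} load. As a result, each knapsack is more than half full in only a few of the solutions. Put
\[
\eta=\eps/10,\qquad\Lambda=\kappa/\eta,\qquad C=\lceil\log_2(s\Lambda/\eta)\rceil,\qquad r=\lceil2s(C+1)/\eta\rceil.
\]
Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $\min\{2^t\eta/s,\Lambda\}$ on $[t,t+1]$, for $t=0,1,\dots$. \Spread keeps $r$ selector lists $A_i$, with union $A$. If $a\in A$ and $c_j(a)>0$, the \emph{density} of $a$ in knapsack $j$ is $w(a)/c_j(a)$. Let $L_j(\theta)$ be the total $c_j$-cost of the elements of $A$ with density at least $\theta$ in $j$, and put
\[
\Psi_j=\int_0^\infty\psi(L_j(\theta))\,d\theta,\qquad\Psi=\sum_j\Psi_j.
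\]
For $x>0$, let $\Delta(e,x)$ be the increase in $\Psi$ if $e$ is added with weight $x$. For $x\le0$, let $\Delta(e,x)=0$.

An accepted element is \emph{live} until it is \emph{cancelled}. Cancelled elements stay in their lists and still count in $\Psi$, but they are never reported. We need three more notions.
\begin{itemize}
\item Order the elements of $A$ with positive cost in $j$ by decreasing density, breaking ties by arrival. An element is \emph{crowded in $j$} if its predecessors have total $c_j$-cost at least $C$.
\item Copy $i$ is \emph{open} to $e$ if the live elements of $A_i$ have $c_j$-cost at most $1/2$ for every $j$ with $c_j(e)>0$.
\item $N_i(e)$ is the set of live elements of $A_i$ with positive cost in some knapsack in which $e$ is large.
\end{itemize}

\begin{algorithm}[ht]
\caption{$\Spread(\tau)$}
\begin{algorithmic}[1]
\STATE Start $r$ copies of the selector, with lists $A_1,\dots,A_r$.
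\FOR{each element $e$}
\STATE Offer $e$ to all copies, and let $w_i(e)=f(e\mid A_i)$.
\STATE For each open copy $i$, let $\sigma_i(e)=w_i(e)-\pi_i(e)-\Lambda w(N_i(e))-\Delta(e,w_i(e))-\tau/k$.
\IF{the largest of these scores is positive}
\STATE Append $e$ to one maximizing open copy $i$, with weight $w_i(e)$.
\STATE Cancel the set $N_i(e)$ of line 4, and every element that is now crowded in some knapsack.
\ENDIF
\STATE If the total surplus of the copies is at least $2r\kappa\tau$, stop early and go to line 9.
\ENDFOR
\STATE For each $i$, request $S_i$ and report the set $P_i$ of its live elements.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Let $\cI$ have a $(\beta,\kappa)$-selector satisfying \eqref{eq:S3}, let $s\ge1$, and let $0<\eps\le1/6$. Run the driver with \Spread, using powers of $1+\eta$ as targets. For every non-negative submodular function, under $\cI$ and any number of $s$-sparse knapsacks, the ratio is at most
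\[
(1+\eps)\beta+O\Big(\frac{\kappa s}{\eps}\Big(\lambda+\log\frac s\eps\Big)\Big).
\]
The algorithm is deterministic, makes one pass, and stores $O(\eps^{-2}\kappa s\log(\kappa s/\eps)\,k\log k)$ elements. Its time and number of selector calls per element are polynomial in $k,s,\kappa$ and $1/\eps$.
\end{theorem}

Using $\eps/3$ both in the theorem and as $\delta$ in Proposition~\ref{prop:sel} gives the following.

\begin{corollary}\label{cor:sparse}
Under a $p$-matchoid and any number of $s$-sparse knapsacks, there is a deterministic polynomial-time one-pass algorithm with ratio $(1+\eps)p+O(\eps^{-2}s+\eps^{-1}s\log s)$ that stores $O_\eps(s\log(2s)\,k\log k)$ elements.
\end{corollary}

\subsection{A matching lower bound}
Separate lower bounds for the independence system and for the knapsacks would give only the larger of $\beta$ and $d$. The next theorem gives their sum. It applies to randomized algorithms with unlimited running time that always output a feasible subset of the stream.

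\begin{theorem}\label{thm:lower}
Let $q,d\ge1$ be integers, $\beta=(\sqrt q+1)^2+1$, and $t=q+d=\beta+d-O(\sqrt\beta)$. There is a family of instances with $d$ knapsacks, $f(S)=|S|$ and $k=t$, whose independence systems have $(\beta,2)$-selectors, such that the following hold for every $\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] For no finite $M$ does a one-pass algorithm that stores at most $M$ elements, and outputs only stored elements, have ratio $t/(1+\gamma)$. This holds even with unlimited auxiliary memory.
\item[(ii)] A one-pass algorithm with ratio $t/(1+\gamma)$ on streams of at most $n+t$ elements needs $\Omega(\gamma n/t^3)$ bits.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} is optimal up to $\eps\beta+O(\sqrt\beta)$ over the class of systems with a $(\beta,2)$-selector. Taking $d=s$ shows that the dependence on $s$ in Theorem~\ref{thm:sparse} must be at least linear. The instances use costs whose precision grows with the length of the stream, which the model of \cite{MJK} and our algorithms both allow.

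\section{Conclusion}
For an independence system with a selector, each knapsack adds one to the one-pass ratio, and this is optimal in general. When the knapsacks are sparse, their number does not matter at all. Two gaps remain. Our lower bound uses a specially built independence system, so it does not show that $p+d$ is optimal for $p$-matchoids. We also do not know whether the factor $\log s$ in Corollary~\ref{cor:sparse} is needed.

\clearpage
\section*{\centering Supplementary Materials}
\section{Analysis of \SP}
We use two standard facts. First, suppose that each element of a list $A$ has weight equal to its marginal value with respect to the earlier elements. By submodularity,
\begin{equation}\label{eq:lin}
f(A)=f(\emptyset)+w(A),\qquad f(X)\ge f(\emptyset)+w(X)\quad\text{for all }X\subseteq A.
\end{equation}
Second, every random set $Y$ satisfies $\mathbb E f(Y)\ge\int_0^1f(\{e:\Pr[e\in Y]\ge\theta\})\,d\theta$ \cite{Lov}. Suppose that $Y$ contains each element of $T$ with probability at least $a$, and each other element with probability at most $b<a$. The set in the integral equals $T$ for $\theta\in(b,a]$. Since $f\ge0$,
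\begin{equation}\label{eq:lov}
\mathbb E f(Y)\ge(a-b)f(T).
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:sel}}
In both constructions we define a base price $b(e)$ and quote $\pi(e)=(1+\delta)b(e)$. The \emph{gain} of an accepted element is $g(e)=w(e)-b(e)$. Since $w(e)>(1+\delta)b(e)$, gains are positive and
\begin{equation}\label{eq:gain}
w(A)\le(1+1/\delta)\,g(A),\qquad w(A)-\pi(A)\le g(A).
\end{equation}

\paragraph{Matchoids.}
Let $\rk_\ell(X)$ be the rank of $X\cap V_\ell$ in $\mathcal M_\ell$. Each accepted $a\in V_\ell$ receives a fixed level $y_\ell(a)>0$. For $\theta>0$, let $A_\ell^\theta=\{a\in A\cap V_\ell:y_\ell(a)\ge\theta\}$. When $e\in V_\ell$ is offered, let $b_\ell(e)$ be the largest $\theta$ such that $A_\ell^\theta$ spans $e$ in $\mathcal M_\ell$, or $0$ if there is none. Put $b(e)=\sum_{\ell:e\in V_\ell}b_\ell(e)$. If $e$ is accepted, set $y_\ell(e)=b_\ell(e)+g(e)$.

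Accepting $e\in V_\ell$ raises $\rk_\ell(A_\ell^\theta)$ exactly for $\theta\in(b_\ell(e),y_\ell(e)]$. Hence $\int_0^\infty\rk_\ell(A_\ell^\theta)\,d\theta=g(A\cap V_\ell)$. Let $T$ be an independent set of offered elements. The elements $e\in T\cap V_\ell$ with $b_\ell(e)\ge\theta$ are spanned by the current $A_\ell^\theta$, so there are at most $\rk_\ell(A_\ell^\theta)$ of them. Integrating over $\theta$ and summing over $\ell$ gives $b(T)\le p\,g(A)$. By \eqref{eq:gain}, it now suffices to find an independent $S\subseteq A$ with $w(S)\ge g(A)$.

Start with $S=\emptyset$ and scan $A$ in reverse arrival order. When scanning $e$, let $X_\ell^\theta$ be the set of elements of $A_\ell^\theta$ that arrived before $e$. Skip $e$ if, for some $\ell$ with $e\in V_\ell$, the set $(S\cap V_\ell)\cup X_\ell^{y_\ell(e)}$ spans $e$ in $\mathcal M_\ell$. Otherwise add $e$ to $S$. This keeps $S$ independent.

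Put $D_\ell(X,S)=\rk_\ell(X)+\rk_\ell(S)-\rk_\ell(X\cup S)$. By submodularity of the rank, it is nondecreasing in $X$. With $U$ the set of unscanned elements, we claim that
\begin{equation}\label{eq:inv}
w(S)\ge g(A\setminus U)+D,\qquad\text{where }D=\sum_\ell\int_0^\infty D_\ell(A_\ell^\theta\cap U,S)\,d\theta.
\end{equation}
Initially both sides are zero. Scanning $e$ affects only the indices $\ell$ with $e\in V_\ell$.

Suppose that $e$ is skipped because of $\ell$. For $\theta\in(b_\ell(e),y_\ell(e)]$, the element $e$ is spanned by $(S\cap V_\ell)\cup X_\ell^\theta$ but not by $X_\ell^\theta$. So $D_\ell(X_\ell^\theta,S)=D_\ell(X_\ell^\theta+e,S)-1$. No other integrand increases. Thus $D$ falls by at least $g(e)$, and \eqref{eq:inv} is preserved.

Suppose that $e$ is added, and write $X=X_\ell^\theta$. For $\theta\le y_\ell(e)$, the integrand changes by
\[
D_\ell(X,S+e)-D_\ell(X+e,S)=1+\rk_\ell(X)-\rk_\ell(X+e).
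\]
This is $1$ for $\theta\le b_\ell(e)$ and $0$ otherwise. For $\theta>y_\ell(e)$, the change is $D_\ell(X,S+e)-D_\ell(X,S)=0$, because $(S\cap V_\ell)\cup X$ does not span $e$. Thus $D$ rises by $b(e)$, and both sides of \eqref{eq:inv} rise by $w(e)$.

At the end $U=\emptyset$ and $D=0$, so $w(S)\ge g(A)$.

\paragraph{$p$-systems.}
For $\theta>0$, let $E^\theta$ be the independent set built greedily, in arrival order, from the accepted elements of weight at least $\theta$. There are at most $|A|+1$ distinct such sets. Let $b(e)$ be the measure of $\{\theta>0:E^\theta+e\notin\cI\}$, and put $\Gamma=\int_0^\infty|E^\theta|\,d\theta$. Accepting $e$ raises $\Gamma$ by at least $w(e)-b(e)$, so $g(A)\le\Gamma$.

Let $T$ be independent, and let $T^\theta$ consist of those $e\in T\setminus A$ for which $E^\theta+e$ was dependent when $e$ was offered. The current $E^\theta$ is a maximal independent subset of $E^\theta\cup T^\theta$. Hence $|T^\theta|\le p|E^\theta|$, and $b(T\setminus A)\le p\Gamma$.

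Build $S$ greedily from $A$ in order of decreasing weight. Its elements of weight at least $\theta$ form a maximal independent subset of $\{a\in A:w(a)\ge\theta\}$, so there are at least $|E^\theta|/p$ of them. Thus $\Gamma\le p\,w(S)$. Together with \eqref{eq:gain}, this gives the stated parameters. \qed

\subsection*{The driver}
Let $\alg$ be the value of the output. We check below that each procedure reports only feasible sets, and that it stops early only if a singleton seen so far or a reported set has value at least $\tau$. The next lemma assumes these two properties.

\begin{lemma}\label{lem:driver}
At most $O(\log(k)/\eps)$ targets are active at any time. If $\opt>0$, there is a target $\tau\in(\alg,(1+\eps)\alg]$ whose procedures, when run on the whole stream, do not stop early and report only sets of value less than $\tau$.
\end{lemma}
\begin{proof}
The first claim holds because $f(B)\ge m$. If $\alg=0$, then $f$ vanishes on $\emptyset$ and on all singletons, so $\opt=0$. Otherwise let $\tau$ be the least power of $1+\eps$ above $\alg$. While $\tau\ge2km$, all marginal values are less than $\tau/k$ and no element is eligible, so no procedure accepts anything. The driver's runs for $\tau$ therefore agree with runs started at the beginning of the stream. If the driver never starts them, such runs would report only $\emptyset$. Since $\tau>\alg$, they are never deleted and never stop early, and all their reports have value at most $\alg$.
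\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
We analyze the two procedures and then combine their guarantees.

\begin{lemma}\label{lem:fill}
$\Fill(\tau)$ stores at most $r(\kappa k+1)$ elements and reports feasible sets. Suppose that all singletons seen and all reported sets have value less than $\tau$. Then it does not stop early, and every feasible set $T$ of small elements satisfies
\[
f(T)\le\tau\Big[\frac r{r-1}\Big(\beta+1+2z\,c(T)+4\kappa(1/z-1)\Big)+r\kappa\Big].
\]
If $z=1$ and all elements are processed, the same holds for every feasible $T$.
\end{lemma}
\begin{proof}
Each $P_i$ is a subset of an independent set and fits the knapsacks, so it is feasible. The surplus of copy $i$ is
\begin{equation}\label{eq:sur}
Z_i=\sigma_i(A_i)+\Phi(A_i)+|A_i|\tau/k,
\end{equation}
and $\sigma_i$ is positive on $A_i$. The stopping rule therefore gives the memory bound.

Since $\varphi$ is convex, $\Phi(e\mid X)$ is nondecreasing in $X$ among sets not containing $e$. The weight of an accepted element exceeds its marginal $\Phi$-cost at arrival. Hence $w(X)\ge\Phi(X)$ for all $X\subseteq A_i$. Suppose that $P_i\ne S_i$, and let $e$ be the next element of $S_i$. Then $P_i+e$ overfills some knapsack, so
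\[
w(P_i)+w(e)\ge\Phi(P_i+e)\ge\tau\varphi(1)=2\tau.
\]
As $w(e)\le f(\{e\})<\tau$, \eqref{eq:lin} gives $f(P_i)>\tau$, a contradiction. So $P_i=S_i$, and \eqref{eq:lin} and \eqref{eq:S2} give
\begin{equation}\label{eq:fail}
f(\emptyset)+w(S_i)<\tau,\qquad\Phi(A_i)\le Z_i<\kappa\tau.
\end{equation}
In particular, the run does not stop early.

For $x\ge0$ and $0\le y\le1/2$, convexity and the bound $\varphi(x)\ge2zx$ give
\[
\varphi(x+y)-\varphi(x)\le2y\big(\varphi(x+\tfrac12)-\varphi(x)\big)\le2y\big(z+4(1-z)x\big)\le2zy+4y(1/z-1)\varphi(x).
\]
If $z=1$, then $\varphi$ is linear and this holds for all $y\ge0$. Since $c_j(T)\le1$ for all $j$, the final lists satisfy
\begin{equation}\label{eq:phi}
\sum_{o\in T\setminus A_i}\Phi(o\mid A_i)\le2z\tau\,c(T)+4(1/z-1)\kappa\tau.
\end{equation}

Fix $i$ and $o\in T\setminus A_i$. Marginals of $f$ only fall over time, and marginals of $\Phi$ only rise. Thus the final list satisfies
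\[
f(o\mid A_i)\le\sigma_i(o)+\pi_i(o)+\Phi(o\mid A_i)+\tau/k.
\]
If no copy accepted $o$, then $\sigma_i(o)\le0$. If copy $i'$ accepted it, then $\sigma_i(o)\le\sigma_{i'}(o)$. Hence $\sigma_i(T\setminus A_i)\le\sum_{i'\ne i}Z_{i'}\le(r-1)\kappa\tau$. Also, \eqref{eq:lin}, \eqref{eq:S1} and \eqref{eq:fail} give $f(A_i)+\pi_i(T\setminus A_i)\le f(\emptyset)+\beta w(S_i)\le\beta\tau$. By submodularity and \eqref{eq:phi},
\[
f(T\cup A_i)\le\tau\big[\beta+1+2z\,c(T)+4\kappa(1/z-1)+(r-1)\kappa\big].
\]
The lists are disjoint, so by \eqref{eq:lov} the average of the left side over $i$ is at least $(1-1/r)f(T)$.
\end{proof}

\begin{lemma}\label{lem:pair}
$\Pair(\tau)$ stores at most $10\kappa k$ elements in its list. Suppose that it does not stop early and that all singletons have value less than $\tau$. Let $G$ be a feasible set of eligible elements such that $f(X)\ge3\tau|X|/4$ for all $X\subseteq G$. Then $u(G)\le30\beta$.
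\end{lemma}
\begin{proof}
We first show that the selector's set $S$ always has $u(S)\le19/2$. For distinct $e,a\in A$, draw an arc from $e$ to $a$ in each of the following cases:
\begin{enumerate}
\item $a$ arrived before $e$, and $j(a)=j(e)$;
\item $a$ arrived before $e$, and $f(\{a,e\})<\tau$;
\item $j(a)\ne j(e)$ and $c_{j(a)}(e)>u(a)$.
\end{enumerate}
By line 3, no two elements of $A$ form a feasible pair of value at least $\tau$. A pair can overfill only a knapsack in which one of its members is large. Since $S$ is independent, every two elements of $S$ are therefore joined by an arc.

Fix $e$, and consider the total slack of the heads of its arcs. For arcs of the first kind it is less than $u(e)<1/2$, by (a). For the second kind it is at most $2$, by (b). For the third kind, fix $j\ne j(e)$ and let $a$ be the last to arrive among the heads with $j(a)=j$. By (a), these heads have total slack less than $2u(a)<2c_j(e)$. The sum over $j$ is at most $2$, because $e$ is eligible. The total over all three kinds is at most $9/2$, and hence
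\[
u(S)^2\le\sum_{e\in S}u(e)^2+2\sum_{e\in S}\tfrac92\,u(e)\le\tfrac{19}2\,u(S).
\]
Each accepted element adds more than $1/k$ to the surplus, so \eqref{eq:S2} gives the memory bound.

Now let $A$ be the final list. The elements of $G$ are large in distinct knapsacks. Those that failed (a) therefore have total slack at most $\pi(G\setminus A)+u(A)+1$.

Let $X\subseteq G\setminus A$ be the set of those that failed (b). We claim that $|X|\le2u(A)$, and we may assume $X\neq\emptyset$. For $a\in A$, put $X_a=\{o\in X:f(\{a,o\})<\tau\}$. The failure of (b) gives $\sum_{a\in A}u(a)|X_a|\ge2|X|$. For $o\in X_a$ we have $f(o\mid\{a\})<\tau/4$, because $a$ is eligible. Thus
\[
f(a\mid X)\le f(X_a+a)-f(X_a)\le\tau+\tfrac14\tau|X_a|-\tfrac34\tau|X_a|=\tau-\tfrac12\tau|X_a|.
\]
Let $N=\{a\in A:f(a\mid X)<0\}$. Since $0\le2u(a)\le1$ and $f(X)\le\sum_{o\in X}f(\{o\})\le\tau|X|$,
\begin{align*}
0\le f(X\cup N)&\le f(X)+\sum_{a\in N}f(a\mid X)\le f(X)+\sum_{a\in A}2u(a)f(a\mid X)\\
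&\le\tau\big(|X|+2u(A)-2|X|\big).
\end{align*}
This proves the claim, and so $u(X)\le|X|/2\le u(A)$.

Adding $u(G\cap A)\le u(A)$ and applying \eqref{eq:S1} gives
\[
u(G)\le3u(A)+\pi(G\setminus A)+1\le3\beta\,u(S)+1\le30\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\Fill has the two properties needed by the driver, by Lemma~\ref{lem:fill}. \Pair has them by construction. The memory bound follows from the three lemmas, since $r\kappa\le3\sqrt{\kappa\beta}$, and the time bound follows from the memory bound. Assume $\opt>0$ and take $\tau$ from Lemma~\ref{lem:driver}. Then $\alg<\tau\le\frac76\alg$, and every singleton has value at most $\alg$.

Let $T$ be the set of small elements of $O$, and let $H=O\setminus T$. Order $H$ arbitrarily, and let $v(o)$ be the marginal value of $o$ with respect to its predecessors in $H$. By submodularity, $f(O)\le f(T)+v(H)$ and $v(o)\le\alg$.

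Let $G_0$ consist of those $o\in H$ that are large in exactly one knapsack and have $v(o)\ge3\tau/4$. Define the slack $u(o)$ for these elements as before. At most one element of $O$ is large in any given knapsack, so there are exactly $h=d-|G_0|$ knapsacks in which no element of $G_0$ is large. An element of $H\setminus G_0$ is large only in such knapsacks. If it is large in one, then $v(o)<\frac34\tau\le\frac78\alg$. If it is large in two or more, then $v(o)$ is at most $\frac12\alg$ per knapsack. Therefore
\begin{equation}\label{eq:large}
v(H)\le\big(|G_0|+\tfrac78h\big)\alg=\big(d-\tfrac18h\big)\alg.
\end{equation}

After the large costs of $G_0$ are subtracted, the total remaining capacity is $U=h+u(G_0)$. All other costs of $O$ fit into it, so $c(T)\le U$. Let $G$ be the set of elements of $G_0$ whose other costs sum to at most $1$. Then $|G_0\setminus G|\le U$, and so $u(G_0\setminus G)\le U/2$. By \eqref{eq:lin}, $f(X)\ge v(X)\ge3\tau|X|/4$ for all $X\subseteq G$. In particular, the elements of $G$ are eligible, and Lemma~\ref{lem:pair} applies. It gives $U\le h+30\beta+U/2$, and hence
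\[
c(T)\le U\le2h+60\beta.
\]

Now apply Lemma~\ref{lem:fill}. We have $\frac r{r-1}\le2$, $\frac r{r-1}\beta\le\beta+\sqrt{\kappa\beta}$, $r\kappa\le3\sqrt{\kappa\beta}$ and $1+4\kappa(1/z-1)\le4\kappa/z$. Thus
\[
f(T)\le\tau\big(\beta+4\sqrt{\kappa\beta}+8zh+240z\beta+8\kappa/z\big)=\tau\big(\beta+647\sqrt{\kappa\beta}\big)+8z\tau h.
\]
Since $z\le1/80$, the last term is at most $\frac7{60}h\,\alg\le\frac18h\,\alg$. Adding \eqref{eq:large} cancels it, and we obtain
\[
f(O)\le d\,\alg+(1+\eps)\big(\beta+647\sqrt{\kappa\beta}\big)\alg.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sparse}}
\paragraph{The live elements of each copy fit the knapsacks.}
Suppose that $e$ joins copy $i$. If $0<c_j(e)\le1/2$, the live load of knapsack $j$ in this copy was at most $1/2$, because the copy was open. If $c_j(e)>1/2$, all other live elements of the copy with positive cost in $j$ are cancelled. By induction, every reported set is feasible.

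\paragraph{Most copies are open.}
No live element is crowded, so the live elements of all copies together have $c_j$-cost less than $C+1$. Fewer than $2(C+1)$ copies can therefore have live load above $1/2$ in knapsack $j$. By sparsity, for each arriving element all but at most $2s(C+1)\le\eta r$ copies are open.

\paragraph{Little weight is cancelled.}
Let $\sigma(a)>0$ be the winning score of $a\in A$. Let $E$ be the set of elements cancelled as members of some $N_i(e)$. Each element is cancelled in this way at most once, so the total surplus is
\begin{equation}\label{eq:Z}
Z=\sigma(A)+\Lambda w(E)+\Psi+|A|\tau/k.
\end{equation}
The stopping rule gives $|A|\le2r\kappa k+1$. With $O(\log(k)/\eta)$ targets, this proves the memory bound. The integrals defining $\Psi$ are finite sums, so the time bound follows as well.

The elements crowded in $j$ form a suffix of the density order, preceded by elements of total $c_j$-cost at least $C$. Those with density at least $\theta$ therefore have $c_j$-cost at most $(L_j(\theta)-C)_+$. Since $\psi$ has slope $\Lambda$ beyond $C$, this is at most $\psi(L_j(\theta))/\Lambda$. Integrating over $\theta$ shows that the elements crowded in $j$ have weight at most $\Psi_j/\Lambda$. By \eqref{eq:Z} and \eqref{eq:S2}, the total cancelled weight is at most
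\[
w(E)+\Psi/\Lambda\le Z/\Lambda\le\eta\sum_iw(S_i).
\]
Put $W=f(\emptyset)+\frac1r\sum_iw(S_i)$. By \eqref{eq:lin} and \eqref{eq:S2},
\begin{equation}\label{eq:W}
\max_if(P_i)\ge(1-\eta)W,\qquad Z\le r\kappa W.
\end{equation}
If the run stops early, then $W\ge2\tau$, so it reports a set of value at least $\tau$. Lemma~\ref{lem:driver} therefore applies, with $\eta$ in place of $\eps$. Assume $\opt>0$ and fix the target $\tau\le(1+\eta)\alg$ that it provides. At the end of this run, $W<\tau/(1-\eta)$.

\paragraph{The optimum pays little.}
The slope of $\psi$ on $[t,t+1]$ is at most $\eta/s+\psi(t)$, and the next slope is at most twice as large. Hence $\psi(x+y)-\psi(x)\le2y(\eta/s+\psi(x))$ for $x\ge0$ and $0\le y\le1$. For $x>0$ this gives
\begin{equation}\label{eq:Delta}
\Delta(e,x)=\sum_{j:c_j(e)>0}\int_0^{x/c_j(e)}\!\big[\psi(L_j(\theta)+c_j(e))-\psi(L_j(\theta))\big]\,d\theta\le2\eta x+2\sum_jc_j(e)\Psi_j.
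\end{equation}
Each $\Psi_j$ only grows, so we may use its final value on the right.

Fix $i$. Let $O_i$ be the set of elements of $O$ to which copy $i$ was open on arrival, and put $T_i=\{o\in O_i\setminus A_i:w_i(o)>0\}$. For $o\in T_i$, with all quantities taken at its arrival,
\[
w_i(o)=\sigma_i(o)+\pi_i(o)+\Lambda w(N_i(o))+\Delta(o,w_i(o))+\tau/k.
\]
We sum this over $T_i$, using three bounds.
\begin{itemize}
\item If $o$ was rejected then $\sigma_i(o)\le0$, and otherwise $\sigma_i(o)\le\sigma(o)$. So $\sigma_i(T_i)\le\sigma(A)$.
\item An element of $A_i$ has positive cost in at most $s$ knapsacks, and at most one element of $O$ is large in each. So $\sum_{o\in T_i}w(N_i(o))\le s\,w(A_i)$.
\item By \eqref{eq:Delta} and the feasibility of $O$, the terms $\Delta(o,w_i(o))$ sum to at most $2\eta\,w_i(T_i)+2\Psi$.
\end{itemize}
Since $\sigma(A)+2\Psi\le2Z$, we get
\[
(1-2\eta)\,w_i(T_i)\le\pi_i(O\setminus A_i)+\Lambda s\,w(A_i)+2Z+\tau.
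\]
By submodularity, $f(O_i\cup A_i)\le f(\emptyset)+w(A_i)+w_i(T_i)$. With \eqref{eq:S1} and \eqref{eq:S3}, this gives
\begin{equation}\label{eq:copy}
(1-2\eta)f(O_i\cup A_i)\le(\beta+\Lambda s\lambda)\big(f(\emptyset)+w(S_i)\big)+2Z+\tau.
\end{equation}

For a uniformly random $i$, the set $O_i\cup A_i$ contains each element of $O$ with probability at least $1-\eta$. It contains each other element with probability at most $1/r\le\eta$. We average \eqref{eq:copy} over $i$ and use \eqref{eq:lov} and \eqref{eq:W} to obtain
\[
(1-2\eta)^2f(O)\le(\beta+\Lambda s\lambda+2r\kappa)W+\tau\le\frac{1+\eta}{1-\eta}\,(\beta+\Lambda s\lambda+2r\kappa+1)\,\alg.
\]
We have $(1-2\eta)^2(1-\eta)\ge1-5\eta$ and $(1+\eta)/(1-5\eta)\le1+\eps$. Finally, $\Lambda s\lambda=10\kappa s\lambda/\eps$, $r=O(\eps^{-1}s\log(\kappa s/\eps))$ and $\log\kappa\le\lambda$. This gives the stated ratio. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
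\paragraph{The instances.}
The possible elements are the pairs $(j,a)\in[t]\times[n]$, and we call $a$ the \emph{label}. An element is \emph{free} if $j\le d$ and \emph{tied} otherwise. A set is independent if all its elements are free, or if all its elements have the same label. Tied elements have zero costs. With $y_a=d^{-a}$, a free element has costs
\[
c_j(j,a)=1-(d-1)y_a,\qquad c_i(j,a)=y_a\quad\text{for }i\ne j.
\]
Each of these costs is at least $y_a$, since $y_a\le1/d$.

The $t$ elements with a given label form an independent set with load exactly $1$ in every knapsack. Two free elements $(j,a)$ and $(j',a')$ with $a<a'$ put a load of at least $y_a+1-(d-1)y_{a'}>1$ on knapsack $j'$. A tied element is not independent together with any element of another label. Hence a set is feasible exactly when all its elements have the same label.

\paragraph{The selector.}
Let $\mu$ be the largest weight of an accepted tied element, or $0$ if there is none. Let $F$ be the total weight of the accepted free elements. Quote the price $0$ for a free element and $(1+\delta)\mu$ for a tied one, where $\delta=1/\sqrt q$. Return either all accepted free elements or the heaviest accepted tied element, so that $w(S)=\max\{F,\mu\}$.

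Successive accepted tied weights grow by a factor of more than $1+\delta$, so they sum to at most $(1+1/\delta)\mu$. An independent set $T$ has at most $q$ tied elements. Therefore
\[
w(A)+\pi(T\setminus A)\le F+\big(1+1/\delta+(1+\delta)q\big)\mu\le\beta\,w(S).
\]
The surplus of a tied element is at most the increase it causes in $\mu$. So the total surplus is at most $F+\mu\le2w(S)$.

\paragraph{Part (i).}
Take $n=N^{t-1}$ and $Q_1=[n]$. Let $Q_{j+1}$ be a uniformly random subset of $Q_j$ of size $|Q_j|/N$. The stream presents the blocks $\{j\}\times Q_j$ for $j=1,\dots,t$. The label in $Q_t$ appears in every block, so $\opt=t$.

Suppose that the output has at least two elements. Then, for some $j<t$, an element held at the end of block $j$ has its label in $Q_{j+1}$. Given everything up to the end of block $j$, this has probability at most $M/N$. The expected output size is therefore at most $1+t^2M/N$, which is less than $1+\gamma$ for large $N$. The same bound holds for some fixed stream.

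\paragraph{Part (ii).}
We use the following theorem of Chakrabarti, Khot and Sun \cite{CKS}. Suppose that $t$ players hold sets $Q_1,\dots,Q_t\subseteq[n]$, which are either pairwise disjoint, or share one common element and are otherwise disjoint. Any randomized protocol in which the players speak once, in order, and which distinguishes the two cases with error at most $1/3$, communicates $\Omega(n/t)$ bits in total.

Suppose that an algorithm with $M$ bits of memory has ratio $t/(1+\gamma)$. Player $j$ feeds it $\{j\}\times Q_j$ and passes on its state. The stream has at most $n+t$ elements. In the disjoint case, the output has at most one element. In the other case, its expected size is at least $1+\gamma$, so it has two or more elements with probability at least $\gamma/t$. Running $\lceil2t/\gamma\rceil$ independent copies distinguishes the two cases with error less than $1/3$, using $O(t^2M/\gamma)$ bits. Hence $M=\Omega(\gamma n/t^3)$. \qed

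\end{document}
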